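\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of a Corrected Identifiability Theorem\\
for Inverse Linear Quadratic Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the recovery of the state weight, the input weight and the target state of a discrete-time finite-horizon linear quadratic tracking problem. The main theorem of Li, Yu, Fang and Chen asserts that a non-commutation condition makes the weights unique up to a common scalar. A two-dimensional example shows that this theorem is false as stated, so a corrected theorem is proved instead. For known dynamics with an invertible state matrix, a positive semi-definite state weight, a positive definite input weight and exactly observed full-rank data, uniqueness up to a scalar holds if and only if every state is reachable within the horizon and the inputs cannot be split into two groups that the cost does not couple. The original conclusion is thereby obtained in every instance in which it is true. The uniqueness proof consists of one back substitution and the subtraction of one eigenvalue.
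\end{abstract}

\section{Introduction}\label{sec1}
Inverse optimal control (IOC), which goes back to \citep{kalman}, asks which cost makes an observed behavior optimal. Rescaling a cost does not change its minimizers, so the basic question is whether the data determine the cost up to a scalar.

For finite-horizon linear quadratic problems, the answer depends on which weights are unknown. With the input weight fixed, uniqueness of the state weight is proved in \citep{zuh}. Both weights are treated in \citep{ylfc}, and \citep{qu} gives a sufficient rank condition that allows a separate terminal weight. In continuous time, \citep{jm} traces non-uniqueness to a product structure of the problem, while \citep{yuni} expresses uniqueness as the injectivity of a residual operator. Linear quadratic tracking (LQT) with an unknown target state is studied by Li, Yu, Fang and Chen \citep{src}, and with unknown dynamics in \citep{cheng}.

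Theorem 1 of \citep{src} claims that the weights $Q,R$ and the linear cost term are unique up to a scalar if, besides standing assumptions on the system $(A,B)$, the horizon and the data,
\begin{equation}\label{old}
\mathcal{Q}:=BR^{-1}B^\top+Q\ \text{ is positive definite},\qquad \mathcal{Q}A\ne A\mathcal{Q}.
\end{equation}
Its proof uses the Woodbury identity, an induction on the Riccati equation, realization theory, simultaneous triangularization, a second induction for the linear term and a perturbation argument for indefinite solutions. The details of the central step are referred to \citep{ylfc}.

That statement cannot be proved as it stands: Section~\ref{sec5a} gives a counterexample. This paper replaces \eqref{old} by the exact condition and proves the resulting theorem directly. The contributions are the following.

(i) For invertible $A$, semi-definite $Q$, definite $R$ and exact full-rank data, a necessary and sufficient condition is given for the conclusion of \citep[Theorem 1]{src} (Theorem~\ref{thm1}). Of the six steps listed above, only one induction remains, followed by a few lines of linear algebra. The linear term and indefinite solutions need no separate treatment, and no earlier identifiability result is invoked.

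(ii) For each system and input weight to which the theorem of \citep{src} can apply, its conclusion is shown to hold for almost every state weight (Proposition~\ref{prop1}). The exact condition can also be checked from exact data before the weights are known (Section~\ref{sec4a}).

The ingredients have the following origins. The data equations \eqref{data} are those of \citep{src}. The back substitution is used for $R=I$ in \citep{zuh}. The part of the identity \eqref{key} that concerns $Q$ appears, for definite input weights, in \citep{src}, where it is attributed to \citep{ylfc}. The idea that decoupling is the obstruction to uniqueness comes from \citep{jm}, and subtracting an eigenvalue is the usual proof of Schur's lemma. What is added here is the observation that the data equations are \emph{equivalent} to the linear identity \eqref{key}, after which uniqueness is settled in the input space by symmetry alone. The full texts of \citep{ylfc,jm,cheng} were not consulted, and no claim is made about the validity of their theorems.

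\emph{Notations:}
$\mathbb{S}^n$, $\mathbb{S}^n_+$ and $\mathbb{S}^n_{++}$ are the real symmetric, positive semi-definite and positive definite matrices of order $n$. The pseudoinverse of $Q$ is $Q^\dagger$, so $\mathcal{P}^{\ker(Q)}=I-Q^\dagger Q$ is the orthogonal projector onto $\ker Q$. Two subspaces are $Q$-orthogonal if $x^\top Qy=0$ for all $x$ in the first and $y$ in the second. The Euclidean and spectral norms are written $\|\cdot\|$, the smallest singular value $\sigma_{\min}(\cdot)$, and $\operatorname{cond}(\cdot)=\|\cdot\|/\sigma_{\min}(\cdot)$.

\section{Problem Formulation}\label{sec2}
Let $x_k\in\mathbb{R}^n$ be the state, $u_k\in\mathbb{R}^p$ the input, $d\in\mathbb{R}^n$ the target state and $w_k$ an independent zero-mean process noise. For a horizon $K\ge0$, the forward problem is
\begin{equation}\label{lqt}
\min\ \mathbb{E}\sum_{k=0}^{K}\Big[(x_{k+1}-d)^\top Q(x_{k+1}-d)+u_k^\top Ru_k\Big]
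\quad\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k+w_k .
\end{equation}

\begin{assum}\label{as1}
$Q\in\mathbb{S}^n_+$ and $R\in\mathbb{S}^p_{++}$.
\end{assum}

Put $q=-Qd$ and $W=[\,Q\ \ q\,]$. Dynamic programming \citep{bertsekas} gives the policy $u_k=\Psi_kx_k+\psi_k$. With $W_k=[\,P_k\ \ \eta_k\,]$ and $A_k=A+B\Psi_k$, it is computed backwards from $W_{K+1}=W$ by
\begin{subequations}\label{ric}
\begin{align}
G_k:=[\,\Psi_k\ \ \psi_k\,]&=-(R+B^\top P_{k+1}B)^{-1}B^\top[\,P_{k+1}A\ \ \eta_{k+1}\,],\\
W_k&=W+A^\top W_{k+1}F_k,\qquad F_k:=\begin{bmatrix}A_k&B\psi_k\\ \bm{0}&1\end{bmatrix},
\end{align}
\end{subequations}
and every $P_k$ lies in $\mathbb{S}^n_+$. Below, \eqref{ric} serves only as the definition of the policy.

\begin{assum}\label{as2}
$A$ and $B$ are known, and $A$ is invertible.
\end{assum}

Suppose that $M$ trajectories following this policy are observed without error. For $0\le k\le K$, define
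\[
X_k=\begin{bmatrix}x_{k,1}&\cdots&x_{k,M}\\1&\cdots&1\end{bmatrix},\quad
U_k=\begin{bmatrix}u_{k,1}&\cdots&u_{k,M}\end{bmatrix},\quad
Y_k=\begin{bmatrix}A&\bm{0}&B\\ \bm{0}&1&\bm{0}\end{bmatrix}\begin{bmatrix}X_k\\U_k\end{bmatrix}.
\]
Whatever the process noise, $U_k=G_kX_k$ and $Y_k=F_kX_k$.

\begin{assum}\label{as3}
$X_0,\dots,X_K$ have full row rank.
\end{assum}

\begin{prob}\label{prob1}
Under Assumptions \ref{as1}--\ref{as3}, decide when the data determine $(Q,R,q)$ up to a scalar, and which part of $d$ they determine.
\end{prob}

\begin{rem}\label{rem1}
The hypotheses of \citep[Theorem 1]{src} are Assumptions \ref{as1}--\ref{as3}, controllability of $(A,B)$, full column rank of $B$, the bound $K\ge2n$, and \eqref{old}.
\end{rem}

\section{Identifiability analysis}\label{sec3}
Following \citep{src}, consider the linear equations
\begin{subequations}\label{data}
\begin{align}
B^\top\hat W_{k+1}Y_k+\hat RU_k&=\bm{0},&&0\le k\le K,\\
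A^\top\hat W_{k+1}Y_k+(\hat W-\hat W_k)X_k&=\bm{0},&&1\le k\le K,\\
\hat W_{K+1}&=\hat W,
\end{align}
\end{subequations}
in the unknowns $\hat R$, $\hat W=[\,\hat Q\ \ \hat q\,]$ and $\hat W_k=[\,\hat P_k\ \ \hat\eta_k\,]$. The matrices $\hat R,\hat Q,\hat P_k$ are symmetric but may be indefinite. A triplet $(\hat Q,\hat R,\hat q)$ is called a \emph{solution} if \eqref{data} holds for some such $\hat W_k$. The solutions form a linear space; in \citep{src}, those with $\hat R=\bm{0}$ are discarded. Define
\[
\mathcal{C}=[\,B\ \ AB\ \cdots\ A^KB\,],\qquad H_{ij}=(A^iB)^\top QA^jB,\quad 0\le i,j\le K .
\]

\begin{defn}\label{def1}
The LQT problem is \emph{decomposable} if $\mathbb{R}^p=\mathcal{U}_1\oplus\mathcal{U}_2$ for nonzero subspaces such that
\begin{equation}\label{dec}
u^\top Rv=0,\quad u^\top H_{ij}v=0\qquad\text{for all }u\in\mathcal{U}_1,\ v\in\mathcal{U}_2,\ 0\le i,j\le K.
\end{equation}
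Otherwise it is \emph{indecomposable}.
\end{defn}

Let $\mathcal{V}_m=\sum_{j=0}^KA^jB\,\mathcal{U}_m$ be the space of states reached by the inputs in $\mathcal{U}_m$. Then \eqref{dec} says that $\mathcal{U}_1,\mathcal{U}_2$ are $R$-orthogonal and $\mathcal{V}_1,\mathcal{V}_2$ are $Q$-orthogonal, so the cost has no cross term between the two groups of inputs.

\begin{thm}\label{thm1}
Let Assumptions \ref{as1}--\ref{as3} hold, and consider the conditions: (i) $\operatorname{rank}\mathcal{C}=n$; (ii) the LQT problem is indecomposable.

If both hold, every solution has the form $(\hat Q,\hat R,\hat q)=\alpha(Q,R,q)$. When $\hat R\ne\bm{0}$, the scalar $\alpha$ is nonzero and $\hat d:=-\hat Q^\dagger\hat q=Q^\dagger Qd$, which equals $d$ if $\mathcal{P}^{\ker(Q)}d=\bm{0}$.

If either fails, there is a solution with $\hat Q\in\mathbb{S}^n_+$, $\hat R\in\mathbb{S}^p_{++}$ and $\hat q=-\hat Qd$ that is not a multiple of $(Q,R,q)$ and generates the same policy.
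\end{thm}

\begin{proof}
\emph{Step 1: back substitution.} By Assumption~\ref{as3}, $X_k$ can be cancelled from \eqref{data}, which becomes
\begin{equation}\label{gain}
B^\top\hat W_{k+1}F_k=-\hat RG_k,\qquad
\hat W_k=\hat W+A^\top\hat W_{k+1}F_k,\qquad \hat W_{K+1}=\hat W .
\end{equation}
The true parameters satisfy \eqref{gain}, by \eqref{ric}. In particular, $R\Psi_k=-B^\top P_{k+1}A_k$. Thus $A_kx=\bm{0}$ forces $\Psi_kx=\bm{0}$, then $Ax=\bm{0}$, and then $x=\bm{0}$. Hence every $F_k$ is invertible.

The last two equations of \eqref{gain} merely define the $\hat W_k$. Inserting them into the first gives
\begin{equation}\label{sum}
\sum_{j=0}^{K-k}(A^jB)^\top\hat W\,F_{k+j}\cdots F_k=-\hat RG_k,\qquad 0\le k\le K .
\end{equation}
Subtract $\hat RR^{-1}$ times the same equation for the true parameters:
\[
\sum_{j=0}^{K-k}\Big[(A^jB)^\top\hat W-\hat RR^{-1}(A^jB)^\top W\Big]F_{k+j}\cdots F_k=\bm{0},\qquad 0\le k\le K .
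\]
For $k=K,K-1,\dots,0$, each equation contains one new bracket, multiplied by an invertible matrix. Therefore \eqref{sum} is equivalent to
\begin{equation}\label{key}
(A^jB)^\top[\,\hat Q\ \ \hat q\,]=\hat RR^{-1}(A^jB)^\top[\,Q\ \ q\,],\qquad 0\le j\le K .
\end{equation}

\emph{Step 2: uniqueness.} Assume (i) and (ii), and take a solution. The matrix $R^{-1}\hat R$ is similar to the symmetric matrix $R^{-1/2}\hat RR^{-1/2}$, so it has a real eigenvalue $\alpha$. After subtracting $\alpha(Q,R,q)$, it suffices to show that a solution with singular $\hat R$ is zero.

Evaluating $(A^iB)^\top\hat QA^jB$ once by \eqref{key} and once by its transpose gives
\begin{equation}\label{comm}
\hat RR^{-1}H_{ij}=H_{ij}R^{-1}\hat R,\qquad 0\le i,j\le K .
\end{equation}
Let $\mathcal{U}_1=\ker\hat R\ne\{\bm{0}\}$ and $\mathcal{U}_2=\operatorname{range}(R^{-1}\hat R)$. For $u\in\mathcal{U}_1$ and $v=R^{-1}\hat Ry$,
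\[
u^\top Rv=u^\top\hat Ry=0,\qquad u^\top H_{ij}v=u^\top\hat RR^{-1}H_{ij}y=0 .
\]
The two subspaces are $R$-orthogonal and their dimensions add up to $p$, so they are complementary. Condition (ii) now forces $\mathcal{U}_2=\{\bm{0}\}$, that is, $\hat R=\bm{0}$. Then \eqref{key} reads $\mathcal{C}^\top\hat W=\bm{0}$, and (i) gives $\hat W=\bm{0}$.

The original solution is therefore $\alpha(Q,R,q)$. If its input weight is nonzero, then $\alpha\ne0$ and $\hat d=-Q^\dagger q=Q^\dagger Qd$. The first assertion is proved.

\emph{Step 3: the converse.} Let $\hat Q,\hat R$ be symmetric and let $\hat q=-\hat Qd$. Then \eqref{key} reduces to
\begin{equation}\label{keyQ}
\hat QA^jB=QA^jBR^{-1}\hat R,\qquad 0\le j\le K .
\end{equation}
If \eqref{keyQ} holds, Step 1 yields \eqref{gain}, and substituting $A=A_k-B\Psi_k$ there gives
\[
\hat P_k=\hat Q+A_k^\top\hat P_{k+1}A_k+\Psi_k^\top\hat R\Psi_k .
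\]
So the $\hat P_k$ are symmetric and the triplet is a solution. If $\hat Q\in\mathbb{S}^n_+$ and $\hat R\in\mathbb{S}^p_{++}$, the same formula gives $\hat P_k\in\mathbb{S}^n_+$. Then \eqref{gain} is the recursion \eqref{ric} for $(\hat Q,\hat R,d)$, with the same gains $G_k$. It remains to find such a pair that satisfies \eqref{keyQ} and is not a multiple of $(Q,R)$.

If (i) fails, take $(Q+yy^\top,R)$ with $y\ne\bm{0}$ and $y^\top\mathcal{C}=\bm{0}$.

If (ii) fails, put $Q'=Q^{1/2}\Pi Q^{1/2}\in\mathbb{S}^n_+$, where $\Pi$ is the orthogonal projector onto $Q^{1/2}\mathcal{V}_1$. This matrix agrees with $Q$ on $\mathcal{V}_1$ and vanishes on $\mathcal{V}_2$. In the same way, construct $R'\in\mathbb{S}^p_+$ that agrees with $R$ on $\mathcal{U}_1$ and vanishes on $\mathcal{U}_2$. Then $Q'A^jB=QA^jBR^{-1}R'$, since both sides equal $QA^jB$ on $\mathcal{U}_1$ and vanish on $\mathcal{U}_2$. Hence $(Q+Q',R+R')$ satisfies \eqref{keyQ}. It is not a multiple of $(Q,R)$, because $R+R'$ equals $2R$ on $\mathcal{U}_1$ and $R$ on $\mathcal{U}_2$.
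\end{proof}

\begin{rem}
Under the hypotheses in Remark~\ref{rem1}, condition (i) is automatic. The conclusion of \citep[Theorem 1]{src} is then true exactly when (ii) holds, and Steps 1 and 2 alone prove it in all these cases. For a controllable pair with $\operatorname{rank}B=p$, condition (i) already holds when $K\ge n-p$. Condition (ii) always holds when $p=1$.
\end{rem}

The remaining results are complements and are not needed for Theorem~\ref{thm1}. First, the target state can be recovered without condition (ii), provided that $\hat R$ is invertible.

\begin{cor}\label{cor1}
Under Assumptions \ref{as1}--\ref{as3} and condition (i), every solution satisfies $\hat q=-\hat Qd$. If $\hat R$ is invertible, then $\hat d=Q^\dagger Qd$.
\end{cor}
\begin{proof}
Multiplying \eqref{key} on the right by $[\,d^\top\ \ 1\,]^\top$ gives $\mathcal{C}^\top(\hat Qd+\hat q)=\bm{0}$, so $\hat q=-\hat Qd$. For invertible $\hat R$, \eqref{key} and (i) give $\ker\hat Q=\ker Q$. Hence $\hat d=\hat Q^\dagger\hat Qd=Q^\dagger Qd$.
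\end{proof}

Part (a) of the next proposition is a valid counterpart of \eqref{old}, with a product in place of the sum. Part (b) covers every system admitted by Remark~\ref{rem1}, because \eqref{old} excludes $A=aI$.

\begin{prop}\label{prop1}
Let $R\in\mathbb{S}^p_{++}$, $\operatorname{rank}B=p$, $K\ge n-1$, and let $(A,B)$ be controllable.

(a) If $Q\in\mathbb{S}^n_+$ is nonzero and the only common invariant subspaces of $A$ and $BR^{-1}B^\top Q$ are $\{\bm{0}\}$ and $\mathbb{R}^n$, then the problem is indecomposable.

(b) If $A$ is not a multiple of $I$, then the problem is indecomposable for all $Q\in\mathbb{S}^n_+$ outside the zero set of a nonzero polynomial on $\mathbb{S}^n$.
\end{prop}
\begin{proof}
(a) Suppose that \eqref{dec} holds. The space $\mathcal{V}_1$ is nonzero, and it is $A$-invariant by the Cayley--Hamilton theorem. For $x\in\mathcal{V}_1$, the vector $R^{-1}B^\top Qx$ is $R$-orthogonal to $\mathcal{U}_2$, so it lies in $\mathcal{U}_1$. Thus $\mathcal{V}_1$ is also invariant under $BR^{-1}B^\top Q$, and $\mathcal{V}_1=\mathbb{R}^n$. Likewise $\mathcal{V}_2=\mathbb{R}^n$, which gives the contradiction $Q=\bm{0}$.

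(b) Let $p\ge2$, so that $K\ge1$, and choose input coordinates with $R=I$. If \eqref{dec} holds, the orthogonal projector onto $\mathcal{U}_1$ is a non-scalar matrix commuting with $H_{00}$ and $H_{01}$. The map $S\mapsto(SH_{00}-H_{00}S,\ SH_{01}-H_{01}S)$ on traceless matrices is then not injective. Its maximal minors are polynomials in $Q$, so it suffices to find one $Q\in\mathbb{S}^n$ for which it is injective.

Some nonzero vector in $\operatorname{range}B$ is not an eigenvector of $A$. Otherwise $AB=aB$ for a scalar $a$, and controllability gives $A=aI$. Rotate the inputs so that the first of the columns $b_1,\dots,b_p$ of $B$ is such a vector. Choose $Q\in\mathbb{S}^n$ with
\[
H_{00}=\operatorname{diag}(1,\dots,p),\qquad (H_{01})_{i1}=b_i^\top QAb_1\ne0\quad(2\le i\le p).
\]
If $Ab_1\notin\operatorname{range}B$, these values can be prescribed freely. If $Ab_1=Bc$, then $(c_2,\dots,c_p)\ne\bm{0}$, and a prior rotation of the last $p-1$ inputs makes all of $c_2,\dots,c_p$ nonzero. The choice of $H_{00}$ then gives $(H_{01})_{i1}=ic_i\ne0$. A matrix commuting with $H_{00}$ is diagonal, and if it also commutes with $H_{01}$, it is scalar.
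\end{proof}

\section{Consequences for the identification algorithm}\label{sec4}
\subsection{Verification of the conditions from data}\label{sec4a}
The remark after Theorem 1 in \citep{src} asks for conditions that can be checked before the algorithm is run. Under Assumptions \ref{as1}--\ref{as3}, both conditions above are of this kind. Condition (i) involves only $A$, $B$ and $K$. For (ii), put $\Gamma_j=R^{-1}(A^jB)^\top W$. Equation \eqref{sum} for the true parameters reads
\[
\sum_{j=0}^{K-k}\Gamma_jF_{k+j}\cdots F_k=-G_k,\qquad G_k=U_kX_k^\dagger,\quad F_k=Y_kX_k^\dagger .
\]
Back substitution therefore yields every $\Gamma_j$ from the data. The first $n$ columns of $\Gamma_i$, multiplied by $A^jB$, give $N_{ij}=R^{-1}H_{ij}$, and \eqref{comm} becomes
\begin{equation}\label{test}
\hat RN_{ij}=N_{ji}^\top\hat R,\qquad \hat R\in\mathbb{S}^p,\quad 0\le i,j\le K .
\end{equation}
If (ii) holds, the argument of Step 2 shows that only multiples of $R$ satisfy \eqref{test}. If (ii) fails, the matrix $R+R'$ of Step 3 satisfies it as well. Hence (ii) holds if and only if this linear system in $p(p+1)/2$ unknowns has a one-dimensional solution space.

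\subsection{Error analysis}\label{sec4b}
The error bound in \citep[Theorem 2]{src} rests on the identifiability theorem and needs the same correction. Let $z$ collect the independent entries of the true $R,W_1,\dots,W_{K+1}$, and let $\theta$ be the subvector belonging to $(Q,R,q)$. Append to \eqref{data} a linear normalization $C\theta=c\ne\bm{0}$ that the true parameters satisfy, and write the result as $\Omega z=h$. Observation noise replaces $\Omega$ by $\tilde\Omega=\Omega+\Delta\Omega$. The following classical perturbation bound, also quoted in \citep{src}, then applies.

\begin{prop}\label{prop2}
Under Assumptions \ref{as1}--\ref{as3} and conditions (i) and (ii), $\Omega$ has full column rank. If $\varepsilon:=\|\Delta\Omega\|/\sigma_{\min}(\Omega)<1$, the least-squares estimate $\tilde z=\tilde\Omega^\dagger h$ satisfies
\[
\frac{\|\tilde\theta-\theta\|}{\|\theta\|}\le\frac{\varepsilon}{1-\varepsilon}\,\frac{\|z\|}{\|\theta\|}.
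\]
\end{prop}
\begin{proof}
By Theorem~\ref{thm1} and \eqref{gain}, a vector in $\ker\Omega$ has the form $\alpha z$, and $\alpha c=\bm{0}$ gives $\alpha=0$. Next, $\sigma_{\min}(\tilde\Omega)\ge(1-\varepsilon)\sigma_{\min}(\Omega)>0$, so $\tilde z-z=-\tilde\Omega^\dagger\Delta\Omega z$. Taking norms gives the bound.
\end{proof}

\begin{rem}
In \citep{src}, the data are averaged over $T$ groups, which preserves $U_k=G_kX_k$. With the signal-to-noise ratio defined there, $\varepsilon=T^{-1/2}\operatorname{cond}(\Omega)10^{-0.05\,\mathrm{SNR}}$. Proposition~\ref{prop2} thus gives the leading term in \citep[Theorem 2]{src}. The remainder is $\mathcal{O}(T^{-1})$ in probability, provided that $\|\Delta\Omega\|=\mathcal{O}(T^{-1/2})$ in probability and $\sigma_{\min}(\Omega)$ stays bounded away from zero as $T$ grows.
\end{rem}

\section{Examples}\label{sec5}
\subsection{Counterexample to the original statement}\label{sec5a}
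Let $K\ge4$ and
\[
A=\begin{bmatrix}1&1\\0&2\end{bmatrix},\quad
B=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
Q=\begin{bmatrix}2&-2\\-2&4\end{bmatrix},\quad R=I,\quad
d=\begin{bmatrix}1\\1\end{bmatrix}.
\]
Both $A$ and $B$ are invertible, so the pair is controllable, and $Q$ is positive definite. Condition \eqref{old} holds, since
\[
\mathcal{Q}=\begin{bmatrix}4&-1\\-1&5\end{bmatrix},\qquad
\mathcal{Q}A=\begin{bmatrix}4&2\\-1&9\end{bmatrix}\ne\begin{bmatrix}3&4\\-2&10\end{bmatrix}=A\mathcal{Q}.
\]
Take three affinely independent initial states and $w_k=\bm{0}$. Then $X_{k+1}=F_kX_k$, so Assumption~\ref{as3} holds. All hypotheses in Remark~\ref{rem1} are satisfied.

For $t\in\mathbb{R}$, put
\[
\hat R_t=\operatorname{diag}(1,t),\qquad
\hat Q_t=2B^{-\top}\hat R_tB^{-1}=\begin{bmatrix}2&-2\\-2&2+2t\end{bmatrix},\qquad
\hat q_t=-\hat Q_td .
\]
The true parameters correspond to $t=1$. Since $A^jB=B\operatorname{diag}(1,2^j)$, equation \eqref{keyQ} holds for every $t$. All these triplets are therefore solutions, and those with $t\ne1$ are not multiples of the true one. The assertion about the target fails too: $t=0$ gives $\hat R_0\ne\bm{0}$ and $\hat d=\bm{0}\ne d$, although $\ker Q=\{\bm{0}\}$.

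The non-uniqueness can also be seen directly. In the coordinates $B^{-1}x$, the problem consists of two independent scalar problems, and a factor $t>0$ only rescales the cost of the second.

The faulty step in \citep{src} concerns a matrix $\mathcal{T}$ with $\mathcal{T}A=A\mathcal{T}$, $B\hat R^{-1}=\mathcal{T}BR^{-1}$ and $\hat Q=Q\mathcal{T}^{-1}$, which is claimed to commute with $\mathcal{Q}$. Symmetry gives only
\[
\mathcal{T}BR^{-1}B^\top=BR^{-1}B^\top\mathcal{T}^\top,\qquad \mathcal{T}^\top Q=Q\mathcal{T}.
\]
In the example with $t=2$, the matrix $\mathcal{T}=B\hat R_2^{-1}B^{-1}$ has distinct eigenvalues, and its eigenvectors are the columns of $B$. Neither is an eigenvector of $\mathcal{Q}$, so $\mathcal{T}\mathcal{Q}\ne\mathcal{Q}\mathcal{T}$.

\subsection{Multi-agent formation example}\label{sec5b}
The formation simulated in \citep{src} has $A=I$, $B=0.01I$, $R=0.15I$ and $Q=(L+I)\otimes I_2$, where $L$ is a graph Laplacian. Every $H_{ij}$ is a multiple of $Q$, so an orthonormal eigenbasis of $Q$ decomposes the problem. The data alone do not determine the weights up to a scalar.

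The structural constraints used there restore uniqueness. Under Assumption~\ref{as3}, \eqref{key} gives $\hat W=SW$ with $S=\hat RR^{-1}$. Let $\mathbf{1}$ be the all-ones vector, so that $Q\mathbf{1}=\mathbf{1}$. If $\hat R$ is required to be diagonal and $\hat Q\mathbf{1}=\mathbf{1}$, then $S$ is diagonal with $S\mathbf{1}=\mathbf{1}$. Hence $S=I$, in agreement with the exact recovery reported in \citep{src}.

\section{Conclusions}\label{sec6}
The identifiability theorem of \citep{src} has been shown to be false as stated. Under Assumptions \ref{as1}--\ref{as3}, its conclusion holds exactly when every state is reachable within the horizon and the problem is indecomposable. The proof reduces the data equations to the identity \eqref{key} and then subtracts one eigenvalue.

The back substitution relies on the invertibility of $A$ and on the terminal weight being equal to $Q$. Singular state matrices, a separate terminal weight and partial state observations are not covered.

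\end{document}
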